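\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{Pseudo-cumulants of noisy spiking populations:\\ instability of high-order truncations and Borel summability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pseudo-cumulants extend the Montbri\'o--Paz\'o--Roxin equations for quadratic integrate-and-fire neurons with Lorentzian heterogeneity to an infinite chain that incorporates Gaussian noise. Higher truncations of the chain are expected to give better models. We prove that this eventually fails: for constant drive, any coupling and any fixed nonzero extrinsic noise, all stationary states of all truncations of sufficiently high order are linearly unstable, with growth rates that diverge with the order. The chain nevertheless contains the exact dynamics. For Lorentzian initial data and bounded continuous prescribed inputs with heterogeneity bounded below, its expansion in the noise intensity is Borel summable to the Fokker--Planck firing rate and mean voltage, at every noise strength and uniformly in time. The summation yields explicit finite-dimensional models of heterogeneous recurrent networks with extrinsic or endogenous noise. From Lorentzian data, these converge on every compact time interval on which the exact rate exists and is positive. They converge uniformly for all times along linearly stable solutions whose rate stays between two positive constants.
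\end{abstract}

\maketitle

\paragraph{Introduction.}

The Ott--Antonsen Ansatz \cite{oa} and its counterpart for quadratic integrate-and-fire (QIF) neurons, the Montbri\'o--Paz\'o--Roxin (MPR) model \cite{mpr}, reduce an infinite population with Lorentzian heterogeneity to one complex differential equation. The reduction survives Cauchy noise \cite{pietras}. It does not survive Gaussian noise, which is the usual description both of external fluctuations and of those generated by sparse connectivity \cite{brunel}.

Corrections due to Gaussian noise were first organized in circular cumulants \cite{tyulkina}, two of which already describe the onset of oscillations in balanced networks \cite{divolo}. However, a finite set of circular cumulants beyond the first does not define a probability distribution, and the associated series for the firing rate diverges \cite{dolmatova}. Goldobin, di Volo and Torcini \cite{gvt} removed the difficulty with the firing rate by expanding the logarithm of the characteristic function on one side of its cusp. The coefficients, called pseudo-cumulants, obey an infinite chain of equations, and the first of them gives the firing rate and the mean voltage exactly. The first truncation of the chain is the MPR model, and the second agrees well with network simulations. Expansions of this kind have since been used for non-Gaussian and correlated noise \cite{nongauss,wang}.

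Reference \cite{gvt} proposes the successive truncations as a family of neural mass models of arbitrary accuracy. This raises two questions. Do the truncations approach the true dynamics at a given noise level? And can an expansion around the noiseless state determine the true dynamics at all, including noise-activated firing and strong noise?

In this Letter we show that for the long-time dynamics the first answer is negative: at any fixed level of extrinsic noise, truncations of high order have no stable stationary state (Theorem~\ref{th1}). The second answer is positive for heterogeneous populations started from a Lorentzian: the chain can be summed to the exact time-dependent solution at every noise strength (Theorem~\ref{th2}). This gives a convergent family of neural mass models for both types of network considered in \cite{gvt} (Theorem~\ref{th3}). Complete proofs are in the Supplemental Material.

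\paragraph{Noisy populations and their pseudo-cumulants.}

The neurons obey $\dot V_j=V_j^2+I_0(t)+\eta_j+J_jr(t)+\sigma_j\xi_j(t)$, with reset from $+\infty$ to $-\infty$. Here $r$ is the population rate and the $\xi_j$ are independent Gaussian white noises with correlation $2\delta(t-t')$. The $\eta_j$ and $J_j$ are Lorentzian, with medians $\eta_0,J_0$ and half-widths $\Delta_\eta,\Delta_J\ge0$. Our starting point is the Fokker--Planck equation for the population-averaged characteristic function obtained in \cite{gvt}. For $k\ge0$, with primes denoting $k$-derivatives, it reads
\begin{equation}
\partial_tF=ik\,(\mu F-F'')-Sk^2F,\qquad F(0,t)=1,\qquad S=\eps s .
\label{fpe}
\end{equation}
The word \emph{exact} always refers to this equation. Solutions are continuously differentiable in time, with values in the space $\mathcal S$ of smooth functions on $[0,\infty)$ that decay faster than any power together with their derivatives. The rate and the mean voltage are given by $\pi r-iv=-F'(0,t)$. In a recurrent network
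\begin{equation}
\mu=\mu_0+Jr,\qquad s=s_0+s_1r,\qquad
\mu_0=I_0+\eta_0+i\Delta_\eta,\qquad J=J_0+i\Delta_J ,
\label{loop}
\end{equation}
with $s_0,s_1\ge0$. Extrinsic noise corresponds to $s=1$ and $\eps=\sigma^2$. The sparse network of \cite{gvt}, whose in-degrees have median $K$ and half-width $\Delta_0K$, corresponds to $s=r$ and $\eps=J_0^2(1-i\Delta_0)/(2K)$. In both cases $\Re\eps>0$.

The pseudo-cumulants are the Taylor coefficients in $-F'/F\sim\sum_{m\ge1}W_mk^{m-1}$ at $k=0^+$. Thus $W_1=\pi r-iv$, and
\begin{equation}
\dot W_m=-i\mu\,\delta_{1m}+2S\,\delta_{2m}
+im\Big(\sum_{j=1}^mW_jW_{m+1-j}-mW_{m+1}\Big).
\label{chain}
\end{equation}
The \emph{truncation of order $M$} consists of the first $M$ equations with $W_{M+1}=0$.

\paragraph{Truncations of high order.}

For constant $I_0$, an exact stationary state with $s>0$ is an Airy function, as in Halperin's solution of the white-noise Schr\"odinger problem \cite{halperin}:
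\begin{equation}
F(k)=\frac{\Ai(z_0+\omega k)}{\Ai(z_0)},\qquad \omega=(iS)^{1/3},\qquad z_0=\mu/\omega^2 .
\label{airy}
\end{equation}
The root is the principal one, and $\mu,S$ take their self-consistent values.

\begin{theorem}\label{th1}
Consider the network \eqref{loop} with constant $I_0$.

(a) Let $\eps>0$, $s_->0$ and $\Lambda>0$. There is $M_0$ such that, for all $M\ge M_0$, every stationary state of the truncation of order $M$ with $s\ge s_-$ has a Jacobian eigenvalue with real part larger than $\Lambda$. One $M_0$ serves for all parameters in a neighbourhood of $(\mu_0,J,\eps)$ in $\mathbb C^3$.

(b) Let $\Re\eps>0$, and let $W_1^{\rm ex}$ belong to an exact stationary state \eqref{airy} with $s>0$. Suppose that $\Re z_0$ is not the midpoint of two consecutive zeros of $\Ai$. Then there is $c>0$ such that, for all large $M$, every stationary state of the truncation of order $M$ satisfies $|W_1-W_1^{\rm ex}|\ge c$.
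\end{theorem}

For extrinsic noise, part (a) covers every stationary state, whatever the coupling and however weak the noise. For sparse networks it covers the states with rate above any given positive level, provided $\Delta_0$ is small enough. The instability is created by the closure. Indeed, in an uncoupled population with $\Delta_\eta>0$ and extrinsic noise, every exact solution converges exponentially to \eqref{airy} (Lemma~\ref{energy}).

All the midpoints in (b) are negative. For $S>0$ one has $\Re z_0=(\Re\mu+\sqrt3\Im\mu)/(2S^{2/3})$, so there is no exception when $\Re\mu+\sqrt3\Im\mu\ge0$.

Both statements come from the complex zeros of $F$. In a stationary state, $W_{M+1}$ is a sum of their $(-M-1)$th powers. To make it vanish, the truncation must deform $F$ until at least two zeros are almost equally close to the origin. These zeros interfere in the linearized dynamics and produce rays of eigenvalues, which cannot all point into the open left half-plane.

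At strong noise the failure appears early. For an uncoupled population with $\mu=0$ and $S>0$, the third truncation has the stationary value $W_1=(S/3)^{1/3}e^{i\pi/6}$, within $5\%$ of the exact one. Its eigenvalues are $iW_1x$ and their conjugates, where $x^3-12x^2+72x-108=0$. The root $x\approx4.94-5.16\,i$ gives an unstable mode.

\paragraph{Summation of the chain.}

Let us first regard $\mu(t)$ and $s(t)$ as prescribed for $t\ge0$. We call this input \emph{$\delta$-admissible}, where $\delta>0$, if it is continuous and
\[
\Im\mu\ge\delta,\qquad |\mu|\le1/\delta,\qquad 0\le s\le1/\delta .
\]
The initial state is Lorentzian: $F(k,0)=e^{-w_0k}$ with $\Re w_0>0$. Following the smallness hierarchy found in \cite{gvt}, insert $W_m=\sum_{n\ge m-1}\eps^nW_{m,n}$ in \eqref{chain}. This gives
\begin{equation}
\dot W_{m,n}=-i\mu\,\delta_{1m}\delta_{0n}+2s\,\delta_{2m}\delta_{1n}
+im\Big(\sum_{j=1}^m\sum_{l=0}^nW_{j,l}W_{m+1-j,n-l}-mW_{m+1,n}\Big),
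\label{tri}
\end{equation}
where $W_{m,n}=0$ for $m>n+1$. Initially $W_{1,0}=w_0$ and all other variables vanish. The $M(M+1)/2$ equations with $n<M$ form a closed system that does not contain $\eps$. For a scale $h>0$ we define
\begin{equation}
\widehat W_M=\sum_{n=0}^{M-1}\Bigg(\sum_{l=0}^n\genfrac{[}{]}{0pt}{}{n}{l}h^lW_{1,l}\Bigg)\prod_{j=1}^n\frac{\eps}{h+j\eps},
\label{sum}
\end{equation}
where the square brackets are the unsigned Stirling numbers of the first kind.

\begin{theorem}\label{th2}
Fix $\delta$ and $w_0$. There is $h_0>0$ with the following properties. For every $\delta$-admissible input and every $\eps$ with $\Re\eps>0$, Eq.~\eqref{fpe} has a unique global solution, and its first pseudo-cumulant $W_1(t)$ satisfies:

(a) The series $\mathcal B(\tau,t)=\sum_nW_{1,n}(t)\tau^n/n!$ converges near $\tau=0$ and continues analytically to $\operatorname{dist}(\tau,\mathbb R_+)<4h_0$. Moreover,
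\begin{equation}
W_1(t)=\frac1\eps\int_0^\infty e^{-\tau/\eps}\,\mathcal B(\tau,t)\,\dd\tau\qquad\text{for all }t\ge0 .
\label{borel}
\end{equation}

(b) If $0<h\le h_0$ and $0<\beta<h\Re(1/\eps)$, then
\[
\sup_{t\ge0}|W_1(t)-\widehat W_M(t)|\le CM^{-\beta},
\]
where $C$ depends only on $\delta,w_0,\eps,h,\beta$.

(c) There are $c,C>0$, depending only on $\delta,w_0$, such that for $0<\eps\le c/M$ the truncation of order $M$ has a global solution, with $\sup_{t\ge0}|W_1^{(M)}(t)-W_1(t)|\le C(CM\eps)^M$.
\end{theorem}

Part (c) explains the success of low truncations: at weak noise, a suitable order proportional to $1/\eps$ gives an error exponentially small in $1/\eps$. Parts (a) and (b) need no smallness of the noise. The coefficients $W_{1,n}(t)$, computed along the noiseless trajectory, determine the exact response even when most of the firing is noise-activated.

The main step is an energy estimate in which the Lorentzian heterogeneity controls the commutators generated by the noise whenever $|S|^2\le{\rm const}\cdot\Re S$. These are exactly the discs required by the Nevanlinna--Sokal criterion for Borel summability \cite{sokal}.

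\paragraph{Recurrent networks with extrinsic or endogenous noise.}

We close the feedback loop after the summation. The \emph{resummed model of order $M$} consists of Eqs.~\eqref{tri} with $n<M$, where $\mu$ and $s$ are given by \eqref{loop} with $r=\Re\widehat W_M/\pi$. It is a polynomial system of ordinary differential equations. For $M=1$ it is the MPR model. For $M=2$ it has three complex variables, and $\widehat W_2=W_{1,0}+h\eps W_{1,1}/(h+\eps)$.

Given an exact network solution, let $\mathcal A\zeta$ be the linear response of the output rate to a perturbation $\zeta(t)$ of the rate entering \eqref{loop}; it is constructed in Sec.~\ref{s6}. Write $\|\zeta\|_t=\sup_{[0,t]}|\zeta|$. We call the solution \emph{linearly stable} if
\begin{equation}
\|\zeta\|_t\le C\,\|\zeta-\mathcal A\zeta\|_t
\label{stab}
\end{equation}
with one $C$ for all $t$ and all continuous $\zeta$. This says that a bounded forcing of the linearized feedback loop has a bounded effect.

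\begin{theorem}\label{th3}
Let $\Re\eps>0$ and $\Delta_\eta+\Delta_J>0$, and let $I_0(t)$ be bounded and continuous. Take a solution of \eqref{fpe} and \eqref{loop} on $\mathcal T=[0,T]$ or $[0,\infty)$, with Lorentzian initial state, whose rate stays between two positive constants. If $\mathcal T=[0,\infty)$, assume that it is linearly stable. Then there is $h_0>0$ such that, for $0<h\le h_0$ and $0<\beta<h\Re(1/\eps)$, the resummed models have solutions on $\mathcal T$ for all large $M$, and
\[
\sup_{t\in\mathcal T}|\widehat W_M(t)-W_1(t)|=O(M^{-\beta}).
\]
\end{theorem}

Neither the coupling nor the noise is required to be weak. The complex, rate-dependent noise intensity of sparse networks is included.

\paragraph{Conclusions.}

Under the stated hypotheses the pseudo-cumulant chain holds complete information on the firing rate and the mean voltage. Setting $W_{M+1}=0$ extracts it accurately for $M\eps$ small, but destroys every stable stationary state as $M\to\infty$ at fixed extrinsic noise. The series \eqref{sum} extracts it at any noise strength.

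The closest precedent for Theorem~\ref{th1}(b) lies outside neuroscience. The stationary uncoupled chain is the Dyson--Schwinger hierarchy of a zero-dimensional cubic field theory, for which Bender, Karapoulitidis and Klevansky found by computation that truncations approach incorrect values \cite{bender}. Our proof of (b) adapts P\'olya's nearest-pole argument for zeros of successive derivatives \cite{polya}. Instability of higher cumulant closures has been observed numerically for other Fokker--Planck equations \cite{su}. An analogue is the instability of the Burnett equations \cite{bobylev}; for a linear kinetic model the corresponding gradient expansion is Borel summable \cite{koosh}. We know of no earlier version of Theorem~\ref{th1}(a).

For stationary states, Borel summability reduces to a known property of the Riccati equation for $\Ai'/\Ai$; see \cite{nikolaev} for a general theory. The passage from a Borel sum to a factorial series such as \eqref{sum} goes back to Watson and Nevanlinna \cite{watson,delabaere}. What Theorem~\ref{th2} adds is summability for the time-dependent Fokker--Planck equation, uniformly in time and in the input, on the whole half-plane $\Re\eps>0$.

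Some questions remain open. Our $M_0$ is not explicit, and Theorem~\ref{th1} says nothing about limit cycles of the truncations or about their convergence on a fixed finite time interval. The convergence rate proved for \eqref{sum} is algebraic, and its exponent is small at strong noise.

\section*{Supplemental Material}

Sections \ref{s1} and \ref{s2} prove Theorem~\ref{th1}. Sections \ref{s3}--\ref{s5} prove Theorem~\ref{th2}, and Sec.~\ref{s6} proves Theorem~\ref{th3}. We write $[k^n]$ for the coefficient of $k^n$ in a Taylor series.

\section{Stationary states and zeros of the characteristic function}\label{s1}

For $w\in\mathbb C$, evaluate $\mu$ and $S$ at $r=\Re w/\pi$, and let $F=F_w$ be the entire solution of
\begin{equation}
F''=qF,\qquad q(k)=\mu+iSk,\qquad F(0)=1,\qquad F'(0)=-w .
\label{ode}
\end{equation}
Its zeros are simple. The function $u=-F'/F=\sum_{m\ge1}u_mk^{m-1}$ satisfies $u^2-u'=q$. The coefficient of $k^{m-1}$ in this identity is the $m$th stationary equation of \eqref{chain}, which determines $W_{m+1}$ from $W_1,\dots,W_m$. Hence the stationary states of the truncation of order $M$ are exactly the vectors $(u_1,\dots,u_M)$ for those $w$ with $u_{M+1}=0$.

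If $\phi$ is entire and $F$ has no zero on $|k|=\rho_1$, the residue theorem gives
\begin{equation}
[k^n]\frac\phi F=-\sum_{F(k_j)=0,\ |k_j|<\rho_1}\frac{\phi(k_j)}{F'(k_j)\,k_j^{n+1}}
+\frac1{2\pi i}\oint_{|k|=\rho_1}\frac{\phi\,\dd k}{F\,k^{n+1}} .
\label{res}
\end{equation}
In particular, $u_{M+1}=\sum_jk_j^{-M-1}+O(\rho_1^{-M})$.

\begin{lemma}\label{two}
Take a sequence of stationary states of truncations of orders $M\to\infty$, with convergent parameters $(\mu_0,J,\eps)$. Their first components $w^{(M)}$ are bounded. Suppose that $w^{(M)}\to w$ and that the limiting $S$ is nonzero. Let $k_j$ be the zeros of $F_w$ of least modulus $\rho$, let $k_j^{(M)}\to k_j$ be the corresponding zeros along the sequence, and put $N_M=\max_j|k_j^{(M)}|^{-M-1}$. Along a subsequence,
\[
\big(k_j^{(M)}\big)^{-M-1}/N_M\to e_j,\qquad \sum_je_j=0,
\]
and at least two of the $e_j$ are nonzero.
\end{lemma}

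\emph{Proof.} Suppose first that $w=w^{(M)}$ tends to infinity along a subsequence. Since $\mu,S=O(|w|)$, the function $F_w(x/w)$ solves an equation $y''=O(1/|w|)\,y$ on $|x|\le3$. It therefore converges to $1-x$, and has a single zero $x_1\to1$ in $|x|\le2$. By \eqref{res},
\[
w^{-M-1}u_{M+1}=x_1^{-M-1}+O(2^{-M})\ne0
\]
for large $M$, a contradiction.

For $S\ne0$, $F_w$ is a nontrivial solution of an Airy equation. It has order $3/2$, so it has zeros by Hadamard's theorem. Choose $\rho_1>\rho$ so that the $k_j$ are its only zeros in $|k|\le\rho_1$. The solutions of \eqref{ode} along the sequence converge locally uniformly to $F_w$. Hence \eqref{res} gives $0=\sum_j(k_j^{(M)})^{-M-1}+O(\rho_1^{-M})$, and $\rho_1^{-M}/N_M\to0$. Divide by $N_M$ and extract a subsequence. The limits satisfy $\sum e_j=0$ and $\max|e_j|=1$. \eop

\emph{Proof of Theorem~\ref{th1}(b).} If the statement fails, there is a sequence as in Lemma~\ref{two} with $w=W_1^{\rm ex}$. Then $F_w$ is the function \eqref{airy}. Its zeros are $(\mathsf a_j-z_0)/\omega$, where the zeros $\mathsf a_j$ of $\Ai$ are real. Two of them have least modulus only if $\Re z_0$ is the midpoint of consecutive $\mathsf a_j$. This contradicts the hypothesis. \eop

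\section{Spectrum of the truncations of high order}\label{s2}

Suppose that Theorem~\ref{th1}(a) fails. Then there is a sequence of stationary states with $M\to\infty$ and $s\ge s_-$, with parameters tending to the given ones, whose eigenvalues all satisfy $\Re\lambda\le\Lambda$. We pass to a subsequence as in Lemma~\ref{two}. The limiting $S$ is real and positive. We shall show that the characteristic equations have a limit with roots of arbitrarily large real part.

\medskip\emph{Step 1: the characteristic equation.}
Let $G$ be the variation of $-\sum_{m\le M}W_mk^m/m$, let $\zeta$ be the variation of $r$, and set $\ell(k)=J+i\eps s_1k$. For a mode proportional to $e^{\lambda t}$, the linearized truncation reads
\begin{equation}
\lambda G=-ik\,(G''-2uG')+ik\ell\zeta \pmod{k^{M+1}} .
\label{lin}
\end{equation}
The Jacobian is a real-linear map. Its complexification acts on pairs $(G,\widetilde G)$, where $\widetilde G$ obeys \eqref{lin} with conjugated coefficients on the right, and $2\pi\zeta=-G'(0)-\widetilde G'(0)$.

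Define $f_\lambda$ and $g_\lambda$ by
\begin{align*}
f''&=(i\lambda/k+q)f, & f(0)&=0,\quad f'(0)=1,\\
g''&=(i\lambda/k+q)g+\ell F, & g(0)&=0,\quad g'(0)=0 .
\end{align*}
Their Frobenius series are entire in $(k,\lambda)$ and depend continuously on all parameters. We have $(FG)''=F(G''-2uG'+qG)$. Hence $G=(\alpha f_\lambda+\zeta g_\lambda)/F$ solves \eqref{lin} as an exact identity, with $G'(0)=\alpha$. If $[k^{M+1}]G=0$, its Taylor polynomial of degree $M$ solves \eqref{lin} modulo $k^{M+1}$.

Put $\chi_M=[k^{M+1}](f_\lambda/F)$ and $\psi_M=[k^{M+1}](g_\lambda/F)$, and write $\chi^*(\lambda)=\overline{\chi(\bar\lambda)}$. Any nonzero solution of
\[
\alpha\chi_M+\zeta\psi_M=0,\qquad \tilde\alpha\chi_M^*+\zeta\psi_M^*=0,\qquad \alpha+\tilde\alpha+2\pi\zeta=0
\]
has $(\alpha,\tilde\alpha)\ne0$ and gives an eigenvector. Thus every zero of
\[
\mathcal D_M=2\pi\chi_M\chi_M^*-\chi_M\psi_M^*-\psi_M\chi_M^*
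\]
is an eigenvalue. By \eqref{res} and Lemma~\ref{two}, locally uniformly in $\lambda$,
\begin{equation}
\frac{\chi_M}{N_M}\to\chi=-\sum_j\frac{e_jf_\lambda(k_j)}{k_jF'(k_j)},\qquad
\frac{\psi_M}{N_M}\to\psi=-\sum_j\frac{e_jg_\lambda(k_j)}{k_jF'(k_j)} .
\label{chilim}
\end{equation}
From now on $F,f_\lambda,g_\lambda$ refer to the limiting parameters, and we keep only the $p\ge2$ indices with $e_j\neq0$. By Hurwitz's theorem, it suffices to prove that $\mathcal D=2\pi\chi\chi^*-\chi\psi^*-\psi\chi^*$ is not identically zero and has zeros with arbitrarily large real part.

\medskip\emph{Step 2: large $\lambda$.}
Let $\xi_j=2\sqrt{i\lambda k_j}$ with $\Re\xi_j\ge0$. Put $X=|\xi_j|=2\sqrt{\rho|\lambda|}$ and $\kappa=\max_j\Re\xi_j$. The $k_j$ have at least two different arguments, so $\kappa\ge cX$ with $c>0$ independent of $\lambda$. We claim that, as $|\lambda|\to\infty$,
\begin{equation}
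\chi=-\sqrt{\frac2\pi}\sum_j\frac{e_j}{F'(k_j)}\,\xi_j^{-3/2}e^{\xi_j}+O(X^{-5/2}e^\kappa),\qquad
\psi=O(X^{-7/2}e^\kappa).
\label{asy}
\end{equation}

Fix $j$, write $\xi=\xi_j$, and substitute $k=k_jx^2$ with $0\le x\le1$. The equation for $f_\lambda$ becomes
\[
y_{xx}-y_x/x-\xi^2y=4k_j^2x^2q\,y .
\]
The equation for $g_\lambda$ has the additional term $4k_j^2x^2\ell F$ on the right. By variation of constants, $y=y_0+\int_0^x\mathcal K(x,x')H(x')\,\dd x'$, where $H$ is the right-hand side and
\[
\mathcal K(x,x')=x\,[I_1(\xi x)K_1(\xi x')-K_1(\xi x)I_1(\xi x')].
\]
Here $y_0=2k_jxI_1(\xi x)/\xi$ for $f_\lambda$, and $y_0=0$ for $g_\lambda$. For $\Re z\ge0$ the modified Bessel functions satisfy \cite{olver}
\[
|I_1(z)|\le C\frac{|z|\,e^{\Re z}}{(1+|z|)^{3/2}},\qquad
|K_1(z)|\le C\frac{(1+|z|)^{1/2}e^{-\Re z}}{|z|} .
\]
With $\Omega(x)=x^2(1+Xx)^{-3/2}e^{\kappa x}$ it follows, for $0<x'\le x$, that
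\[
|y_0|\le C\Omega,\qquad
|\mathcal K(x,x')|\le C\,\Omega(x)\,\frac{(1+Xx')^{1/2}}{x'}\,e^{-\kappa x'} .
\]

In the norm $\sup|y|/\Omega$, the integral operator containing $q$ has norm at most $C\int_0^1x^3(1+Xx)^{-1}\dd x\le C/X$. The contribution of $\ell F$ has norm at most $C\int_0^1x(1+Xx)^{1/2}e^{-cXx}\dd x\le C/X^2$. A Neumann series, evaluated at $x=1$, gives
\[
f_\lambda(k_j)=2k_jI_1(\xi)/\xi+O(X^{-5/2}e^\kappa),\qquad g_\lambda(k_j)=O(X^{-7/2}e^\kappa).
\]
Finally, $I_1(\xi)=(2\pi\xi)^{-1/2}e^\xi[1+O(X^{-1})]+O(1)$ for $\Re\xi\ge0$. Inserting this in \eqref{chilim} proves \eqref{asy}.

\medskip\emph{Step 3: rays of zeros.}
Mark the $p$ angles $\theta_j=-\pi/2-\arg k_j$ on the circle. Then $\Re\xi_j=X\cos(d_j/2)$, where $d_j\in[0,\pi]$ is the angular distance from $\arg\lambda$ to $\theta_j$. Fix a direction $\theta$, set $\lambda=e^{i\theta}(n+\tau)^2$, and let the integer $n$ tend to infinity with $\tau$ in compact subsets of $\mathbb C$. Multiply $\chi$ and $\psi$ by $n^{3/2}e^{-\kappa_n}$, where $\kappa_n$ is the value of $\kappa$ at $\tau=0$.

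By \eqref{asy}, the normalized $\psi$ tends to zero. Along a subsequence, the normalized $\chi$ tends to a nontrivial combination of distinct exponentials in $\tau$, one for each $\theta_j$ nearest to $\theta$. Applying this to the direction $-\theta$ gives the same conclusions for $\psi^*$ and $\chi^*$, with their own normalization. The normalized $\mathcal D$ therefore converges to $2\pi$ times the product of two nontrivial exponential sums. In particular, $\mathcal D\not\equiv0$.

Now let $\theta$ be the midpoint of one of the $p$ arcs between the marked angles. Label its ends $\theta_1=\theta-d$ and $\theta_2=\theta+d$, with $0<d<\pi$. With $b=2\sqrt\rho\,e^{id/2}$ we have $\xi_1=b(n+\tau)$ and $\xi_2=\bar b(n+\tau)$. The limit of the normalized $\chi$ is
\[
\alpha_1e^{b\tau}+\alpha_2e^{\bar b\tau},\qquad
\Big|\frac{\alpha_1}{\alpha_2}\Big|=\Big|\frac{e_1F'(k_2)}{e_2F'(k_1)}\Big| .
\]
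It has a zero $\tau_0$. By Hurwitz's theorem, along the subsequence $\mathcal D$ has zeros
\begin{equation}
\lambda_n=e^{i\theta}\big(n+\tau_0+o(1)\big)^2,\qquad
\Im\tau_0=\frac{\ln|\alpha_1/\alpha_2|}{4\sqrt\rho\,\sin(d/2)} .
\label{ray}
\end{equation}

If some midpoint lies in $(-\pi/2,\pi/2)$, then $\Re\lambda_n\to+\infty$ and we are done. The gap between consecutive midpoints is half the total length of two adjacent arcs. It is at most $\pi$, with equality only for $p=2$. The only remaining case is therefore $p=2$ with midpoints $\pm\pi/2$.

\medskip\emph{Step 4: the marginal case.}
Take $\theta=-\pi/2$. Then $\arg k_1=d$ and $\arg k_2=-d$, so $k_{1,2}=x_*\pm iy_*$ with $y_*>0$. Also $e_1=-e_2$. The function $\varphi(y)=F(x_*+iy)$ vanishes at $\pm y_*$ and solves
\[
-\varphi_{yy}=q\varphi,\qquad q=\mu+iSx_*-Sy .
\]
Since $S$ is real, $\Im q$ does not depend on $y$. The identity $\int_{-y_*}^{y_*}|\varphi_y|^2\dd y=\int_{-y_*}^{y_*}q|\varphi|^2\dd y$ then shows that $q$ is real. Consequently
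\[
\frac{\dd}{\dd y}\big(|\varphi_y|^2+q|\varphi|^2\big)=-S|\varphi|^2,\qquad
|F'(k_1)|^2-|F'(k_2)|^2=-S\int_{-y_*}^{y_*}|\varphi|^2\dd y<0 .
\]
Thus $|\alpha_1/\alpha_2|>1$ and $\Im\tau_0>0$. By \eqref{ray}, $\Re\lambda_n=2n\Im\tau_0+o(n)\to+\infty$. This completes the proof of Theorem~\ref{th1}(a). \eop

\section{Energy estimates for complex noise intensity}\label{s3}

In Secs.~\ref{s3}--\ref{s5} the input is $\delta$-admissible and $D=\Im\mu$. Constants may depend on $\delta$ and $w_0$, but never on time or on the particular input. In Secs.~\ref{s3} and \ref{s4}, $w=a-iv$ denotes the noiseless solution:
\begin{equation}
\dot w=i(w^2-\mu),\qquad w(0)=w_0,\qquad\text{so that}\quad\dot a=2av+D .
\label{ric}
\end{equation}

\begin{lemma}\label{compact}
The solution $w$ is global, and $0<a_-\le a\le|w|\le a_+$ for some constants $a_\pm$.
\end{lemma}

\emph{Proof.} Let $\ddot y=-\mu y$, $y(0)=1$, $\dot y(0)=-iw_0$. The quantity $\Re(i\dot y\bar y)$ starts at $\Re w_0$ and has derivative $D|y|^2$. Hence $y$ never vanishes, $w=i\dot y/y$, and
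\[
a|y|^2=\Re w_0+\int_0^tD|y|^2\dd t' .
\]
For $t\ge1$, the equation for $y$ and the Sobolev inequality give $|y(t)|^2+|\dot y(t)|^2\le C\int_{t-1}^t|y|^2\dd t'$. For $t\le1$ the left side is bounded. In both cases $a\ge c(1+|w|^2)$, which gives the bounds. \eop

Put $\gamma=\delta/a_+$. Equation~\eqref{ric} implies
\begin{equation}
\Re(2iw)-\dot a/a=-D/a\le-\gamma .
\label{damp}
\end{equation}
This is a form of the contraction that makes the Lorentzian manifold attracting \cite{pietras}.

Consider the forced equation
\begin{equation}
\partial_tG=ik(\mu G-G'')-Sk^2G+g
\label{forced}
\end{equation}
in the space $\mathcal S_0=\{G\in\mathcal S:G(0)=0\}$. Writing $G=e^{-wk}P$ and $g=e^{-wk}Q$ turns it into
\begin{equation}
\partial_tP=\mathcal LP-Sk^2P+Q,\qquad\mathcal LP=-ik(P''-2wP') .
\label{P}
\end{equation}
For $j\ge0$ let $\varpi_j=k^{j-1}e^{-2ak}$, and define
\[
(E_j,\,A_j,\,B_j)=a^{-j}\int_0^\infty(1,\,k,\,k^2)\,|P^{(j)}|^2\varpi_j\,\dd k,\qquad
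\|G\|_{(p)}^2=\sum_{j=0}^pE_j .
\]

Expand $P=\sum_{n\ge1}b_nL_n^{(-1)}(2ak)$ in Laguerre polynomials. The identity $\partial_x^jL_n^{(-1)}=(-1)^jL_{n-j}^{(j-1)}$ and orthogonality give
\begin{equation}
E_j=2^j\sum_{n\ge\max(1,j)}\frac{(n-1)!}{(n-j)!}\,|b_n|^2,\qquad
\|G\|_{(p)}^2\asymp\sum_{n\ge1}n^{p-1}|b_n|^2 .
\label{lag}
\end{equation}
In particular,
\begin{equation}
E_0\le E_1,\qquad |G'(0)|=2a\Big|\sum_nb_n\Big|\le C\|G\|_{(3)} .
\label{trace}
\end{equation}

These norms generate the topology of $\mathcal S_0$, uniformly in $t$. Their integral definition bounds them by seminorms of $\mathcal S$. Conversely, each such seminorm of $e^{-x/2}L_n^{(-1)}(x)$ grows at most polynomially in $n$. This follows from $L_n^{(-1)}=L_n^{(0)}-L_{n-1}^{(0)}$, the three-term recurrence, and the classical bound $e^{-x/2}|L_n^{(\alpha)}(x)|\le\binom{n+\alpha}{n}$ for $\alpha,x\ge0$.

For $R>0$ let $C_R=\{\eps:\Re(1/\eps)>1/R\}$. These discs exhaust the half-plane $\Re\eps>0$.

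\begin{lemma}\label{energy}
Let $\eps\in C_R$, let $G_0\in\mathcal S_0$, and let $g$ be continuous in time with values in $\mathcal S_0$. Then \eqref{forced} has a unique global solution with initial value $G_0$. For each $p\ge1$ there are $C,c>0$, depending on $p$ and $R$ but not on $\eps$, such that
\begin{equation}
\|G(t)\|_{(p)}\le Ce^{-ct}\|G_0\|_{(p)}+C\int_0^te^{-c(t-t')}\|g(t')\|_{(p)}\,\dd t' .
\label{est}
\end{equation}
If $G_0$ and $g$ are polynomials in $\eps$, then $G'(0,t)$ is holomorphic on $C_R$.
\end{lemma}

\emph{Proof.} By \eqref{P}, the function $y=P^{(j)}$ satisfies
\[
\partial_ty=-i\varpi_j^{-1}(k\varpi_jy')'+2vky'+2ijwy
-S\big[k^2y+2jkP^{(j-1)}+j(j-1)P^{(j-2)}\big]+Q^{(j)} .
\]
We compute $\dot E_j$ by parts. Boundary terms vanish because of the factor $k^j$ when $j\ge1$, and because $P(0)=0$ when $j=0$. The first three terms contribute $0$, $-2jvE_j+4avA_j$ and $4jvE_j$, respectively. The time dependence of $a^{-j}\varpi_j$ contributes $-j\dot aE_j/a-2\dot aA_j$. By \eqref{ric} these add up to $-jDE_j/a-2DA_j$. The Cauchy--Schwarz inequality for the remaining terms yields
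\begin{align*}
\dot E_j\le{}&-j\gamma E_j-2\delta A_j-2(\Re S)B_j+4j|S|a^{-1/2}\sqrt{A_{j-1}B_j}\\
&+2j(j-1)|S|a^{-1}\sqrt{A_{j-2}A_j}+2\sqrt{E_j\,E_j[Q]} ,
\end{align*}
where $E_j[Q]$ is the energy of $Q$ and $A_{-1}=A_{-2}=0$.

On $C_R$ we have $|S|^2\le(R/\delta)\Re S$, and hence $|S|\le R/\delta$. By Young's inequality, the first cross term is at most $2(\Re S)B_j+CA_{j-1}$, and the second is at most $\delta A_j+CA_{j-2}$. Thus, for $j\le p$,
\[
\dot E_j\le-j\gamma E_j-\delta A_j+C(A_{j-1}+A_{j-2})+2\sqrt{E_j\,E_j[Q]} .
\]
Let $\mathcal E=\sum_{j\le p}\vartheta^jE_j$, where $\vartheta>0$ satisfies $C(\vartheta+\vartheta^2)\le\delta$. In the resulting inequality for $\dot{\mathcal E}$, every $A_j$ has a nonpositive coefficient. Since $E_0\le E_1$, we obtain $\dot{\mathcal E}\le-2c\,\mathcal E+2\sqrt{\mathcal E\,\mathcal E[Q]}$. This proves \eqref{est} and uniqueness.

For existence, let $\Pi_L(t)$ keep the first $L$ terms of the Laguerre expansion. Its range consists of the polynomials of degree at most $L$ that vanish at $0$. This range is independent of time and invariant under $\mathcal L$. Solve the finite linear system $\partial_tP=\mathcal LP+\Pi_L(-Sk^2P+Q)$ with projected initial data. By \eqref{lag}, $\Pi_L$ is orthogonal for every $E_j$, so \eqref{est} holds uniformly in $L$.

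The approximations to $G$ and their time derivatives are thus bounded in $\mathcal S_0$ on compact time intervals. Bounded sets of $\mathcal S_0$ are precompact, and on them the projections converge uniformly to the identity. By the Arzel\`a--Ascoli theorem and uniqueness, the approximations converge to a solution. For polynomial data they are entire in $\eps$ and uniformly bounded on $C_R$, so holomorphy follows from Vitali's theorem. \eop

Taking $G_0=0$ and $g=-Sk^2e^{-wk}$ gives the solution $F=e^{-wk}+G$ of \eqref{fpe}. It is bounded in $\mathcal S$, uniformly in $t\ge0$ and $\eps\in C_R$. Taking $g=0$ shows that any two solutions with the same input approach each other exponentially. For constant input with $s>0$, one of them is \eqref{airy}: it is well defined because $\Im\mu>0$ keeps $z_0$ off the negative axis.

\section{Borel summability and the convergent series}\label{s4}

Let $P_0=1$. For $n\ge1$ let $P_n$ be the polynomial in $k$ solving
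\begin{equation}
\partial_tP_n=\mathcal LP_n-sk^2P_{n-1},\qquad P_n|_{t=0}=0 .
\label{Pn}
\end{equation}
It has degree at most $2n$ and vanishes at $k=0$.

The formal expansion in $\eps$ of $-\partial_k\ln(e^{-wk}\sum_n\eps^nP_n)$ is a polynomial in $k$ at each order, and its coefficients solve \eqref{chain} order by order. At order $n\ge1$ these equations are linear and are solved uniquely downwards in $m$. By induction on $n$, those with $m>n+1$ have no forcing from lower orders, so their solutions vanish. The coefficients are therefore the $W_{m,n}$ of \eqref{tri}. In particular, $W_{1,0}=w$ and $W_{1,n}=-P_n'(0)$ for $n\ge1$.

\begin{lemma}\label{gevrey}
There is $\Gamma>0$, independent of $R$, such that for all $N\ge0$, $t\ge0$ and $\eps\in C_R$,
\begin{equation}
\Big|W_1(t)-\sum_{n<N}\eps^nW_{1,n}(t)\Big|\le C(R)\,\Gamma^NN!\,|\eps|^N .
\label{gev}
\end{equation}
\end{lemma}

\emph{Proof.} The case $N=0$ is the boundedness of $F$. The derivatives $c_{n,j}=P_n^{(j)}(0)$ satisfy
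\[
\dot c_{n,j}=2ijw\,c_{n,j}-ij\,c_{n,j+1}-sj(j-1)\,c_{n-1,j-2} .
\]
Put $y_{n,j}=\sup_t|c_{n,j}|/a^j$, with $y_{n,-1}=0$. By \eqref{damp}, $c_{n,j}/a^j$ is damped at a rate of at least $j\gamma$. Hence, for some constant $c_1\ge1$,
\[
y_{n,j}\le c_1\,(y_{n,j+1}+j\,y_{n-1,j-2}),\qquad1\le j\le2n .
\]
These numbers are finite, by induction upwards in $n$ and downwards in $j$. For $Y_n=\max_j(2c_1)^jy_{n,j}$ we get $Y_n\le\frac12Y_n+8c_1^3nY_{n-1}$, with $Y_0=1$. Therefore $Y_n\le\Gamma^nn!$, where $\Gamma=16c_1^3$.

For $m\ge2$ and $l\le\min(m,3)$, direct integration gives
\[
E_l[k^m]=2^{l-2m}a^{-2m}\Big(\frac{m!}{(m-l)!}\Big)^2(2m-l-1)!\,.
\]
Since $(2m)!\le4^m(m!)^2$, we have $\|e^{-wk}k^m\|_{(3)}\le Cm^3m!\,a^{-m}$. It follows that
\[
\|e^{-wk}k^2P_{N-1}\|_{(3)}\le C\sum_j(j+2)^5y_{N-1,j}\le CY_{N-1} .
\]
The remainder $F-e^{-wk}\sum_{n<N}\eps^nP_n$ solves \eqref{forced} with zero initial value and with $g=-\eps^Nse^{-wk}k^2P_{N-1}$. Now \eqref{est} with $p=3$ and \eqref{trace} give \eqref{gev}. \eop

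We use the Nevanlinna--Sokal theorem \cite{sokal} in the following form. Let $f$ be holomorphic on $C_R$, and suppose that $|f(\eps)-\sum_{n<N}f_n\eps^n|\le A\Gamma^NN!|\eps|^N$ there for all $N$. Then $\mathcal B(\tau)=\sum f_n\tau^n/n!$ converges for $|\tau|<1/\Gamma$ and continues analytically to $\operatorname{dist}(\tau,\mathbb R_+)<1/\Gamma$. For each $\Gamma'>\Gamma$ it satisfies $|\mathcal B|\le Ce^{|\tau|/R}$ on $\operatorname{dist}(\tau,\mathbb R_+)<1/\Gamma'$. Finally, $f(\eps)=\eps^{-1}\int_0^\infty e^{-\tau/\eps}\mathcal B\,\dd\tau$ on $C_R$. The constant $C$ depends only on $A,\Gamma,\Gamma',R$, because the proof, by contour integrals, applies equally to functions with values in a space with a supremum norm.

\medskip\emph{Proof of Theorem~\ref{th2}(a) and (b).} Set $h_0=1/(4\Gamma)$. By Lemmas \ref{energy} and \ref{gevrey}, the theorem just quoted applies for every $R$. This proves (a).

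For (b), put $z=h/\eps$, and take $R$ so large that $\beta\le\Re z-h/R$. Then $\eps\in C_R$. Consider
\[
\Phi(x)=\mathcal B\big(-h\ln(1-x),t\big)=\sum_{n\ge0}\Phi_nx^n,\qquad
\Phi_n=\frac1{n!}\sum_{l=0}^n\genfrac{[}{]}{0pt}{}{n}{l}h^lW_{1,l}(t).
\]
The formula for $\Phi_n$ follows from the generating function of the Stirling numbers. On the disc $|x|\le3/2$ slit along $[1,3/2]$, the point $-h\ln(1-x)$ lies within distance $h[\pi^2+\ln^2(5/2)]^{1/2}<3.3\,h_0$ of $\mathbb R_+$. Thus $\Phi$ is holomorphic there, and $|\Phi(x)|\le C|1-x|^{-h/R}$.

We evaluate Cauchy's formula for $\Phi_n$, $n\ge3$, on a keyhole contour, as in \cite{fo}. It consists of the circle $|x-1|=1/n$, the two sides of the slit, and the circle $|x|=3/2$. The first two parts contribute $O(n^{h/R-1})$, and the last is exponentially small. Hence $|\Phi_n|\le Cn^{h/R-1}$.

The substitution $\tau=-h\ln(1-x)$ in \eqref{borel} gives
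\[
W_1=z\int_0^1(1-x)^{z-1}\Phi(x)\,\dd x=\sum_{n\ge0}\frac{n!\,\Phi_n}{(z+1)\cdots(z+n)} .
\]
Termwise integration is justified by $\int_0^1x^n(1-x)^{\Re z-1}\dd x=O(n^{-\Re z})$, which also bounds the $n$th term by $Cn^{-1-\beta}$. The sum of the first $M$ terms is $\widehat W_M$, and the tail is $O(M^{-\beta})$. \eop

\section{Truncations of low order}\label{s5}

\emph{Proof of Theorem~\ref{th2}(c).} We first bound the solution of the truncation for all complex $\eps$ with $|\eps|\le2c/M$, where $c$ is a small constant. We omit the superscript $(M)$ during this step. As long as $|W_2|\le\delta/2$, the variable $W_1$ solves \eqref{ric} with the $(\delta/2)$-admissible input $\mu+W_2$. Thus Lemma~\ref{compact} and \eqref{damp} apply to $W_1$ and $a=\Re W_1$, with new constants $a_\pm,\gamma$. For $2\le m\le M$, the quantities $y_m=|W_m|/a^m$ then satisfy, wherever they are positive,
\[
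\dot y_m\le-m\gamma y_m+a_+m^2y_{m+1}+a_+m\sum_{j=2}^{m-1}y_jy_{m+1-j}+\frac{2|\eps|}{\delta a_-^2}\,\delta_{2m} .
\]

Let $\vartheta=\gamma/(32a_+)$ and $\nu=c_2/M$. Here $c_2>0$ is so small that $a_+c_2\le\gamma/4$ and $a_+^2\vartheta c_2<2\delta$. Consider the box
\[
y_m\le\vartheta\nu^{m-1}/m^2,\qquad 2\le m\le M .
\]
It contains the initial state, and $|W_2|<\delta/2$ in it. We have $\sum_{j=2}^{m-1}j^{-2}(m+1-j)^{-2}\le8/m^2$. On the face where the $m$th inequality is an equality, this gives
\[
\dot y_m\le my_m(-\gamma+a_+M\nu+8a_+\vartheta)+\frac{2|\eps|}{\delta a_-^2}\,\delta_{2m}
\le-\frac{m\gamma}2y_m+\frac{2|\eps|}{\delta a_-^2}\,\delta_{2m} .
\]
The right side is negative for $|\eps|\le2c/M$ if $c$ is small enough. Hence the solution never leaves the box.

It follows that $W_1^{(M)}(t)$ is holomorphic on $|\eps|<2c/M$ and bounded there by $a_+$. Its Taylor coefficients of order $n<M$ are the $W_{1,n}(t)$, because $W_{M+1,n}=0$ in \eqref{tri} for these $n$. For $|\eps|\le c/M$, Cauchy's estimates bound the remainder by $2a_+[M|\eps|/(2c)]^M$. Combining this with \eqref{gev} for $N=M$ and a fixed $R>c$ proves (c). \eop

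\section{Closing the feedback loop}\label{s6}

\emph{Proof of Theorem~\ref{th3}.} Let $r\ge r_->0$ be the exact rate. For a continuous real $\zeta$ with $|\zeta|\le r_-/2$, insert $r+\zeta$ in \eqref{loop}. All these inputs are $\delta$-admissible for one $\delta$. An input given on a finite interval is extended by its final value, which does not affect earlier times. Let $h_0$ be given by Theorem~\ref{th2} for this $\delta$. Denote by $F_\zeta$ the solution of \eqref{fpe} with this prescribed input, and put $\mathcal W[\zeta]=-F_\zeta'(0,\cdot)$. By uniqueness, $F_0$ is the exact network solution and $\mathcal W[0]=W_1$.

With $\ell(k)=J+i\eps s_1k$ as before, $F_\zeta-F_0$ solves \eqref{forced} with the unperturbed input, zero initial value and $g=ik\ell\zeta F_\zeta$. The functions $F_\zeta$ are uniformly bounded in $\mathcal S$. Lemma~\ref{energy} therefore gives $F_\zeta-F_0=O(\|\zeta\|_t)$ in every seminorm.

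Let $G$ solve the same equation with $g=ik\ell\zeta F_0$. The linear response is $\mathcal A\zeta=-\Re G'(0,\cdot)/\pi$. The difference $F_\zeta-F_0-G$ has forcing $ik\ell\zeta(F_\zeta-F_0)=O(\|\zeta\|_t^2)$. By \eqref{est} and \eqref{trace},
\begin{gather}
\|\mathcal W[\zeta]-W_1\|_t\le C\|\zeta\|_t,\qquad
\|\Re\mathcal W[\zeta]/\pi-r-\mathcal A\zeta\|_t\le C\|\zeta\|_t^2,\label{quad}\\
|\mathcal A\zeta(t)|\le C\int_0^te^{-c(t-t')}|\zeta(t')|\,\dd t' .\nonumber
\end{gather}
On a compact interval, the last bound and Gronwall's inequality imply \eqref{stab}. On $[0,\infty)$, \eqref{stab} is a hypothesis.

Now solve the resummed model locally in time, and set $\zeta=\Re\widehat W_M/\pi-r$. Then $\zeta(0)=0$. As long as $|\zeta|\le r_-/2$, the variables of the model solve \eqref{tri} with a $\delta$-admissible input. They cannot blow up, by Lemma~\ref{compact} and because \eqref{tri} is linear at each order $n\ge1$. Theorem~\ref{th2}(b) holds uniformly over such inputs, so
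\begin{equation}
\|\widehat W_M-\mathcal W[\zeta]\|_t\le CM^{-\beta}.
\label{cons}
\end{equation}

Equations \eqref{stab}, \eqref{quad} and \eqref{cons} yield $\|\zeta\|_t\le C_1(M^{-\beta}+\|\zeta\|_t^2)$, with $C_1$ independent of $t$ and $M$. Take $M$ so large that $4C_1^2M^{-\beta}<1$ and $2C_1M^{-\beta}<r_-/2$. The continuous function $\|\zeta\|_t$ starts at zero and then cannot reach the value $2C_1M^{-\beta}$. Hence the solution exists on all of $\mathcal T$, with $\zeta=O(M^{-\beta})$. The first inequality in \eqref{quad}, together with \eqref{cons}, gives $\sup_{\mathcal T}|\widehat W_M-W_1|=O(M^{-\beta})$. \eop

\end{document}
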